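# Shortest Paths with Many Resource Constraints: Polylogarithmic Violation in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the resource constrained shortest path problem (CSP) one looks for a cheapest $s$–$t$ path that respects $k$ additive resource limits. We treat the case where $k$ is part of the input. For directed graphs with $m$ edges and non-negative data we give a randomized algorithm whose expected running time is polynomial in the input length and $1/\varepsilon$. It either proves infeasibility or finds a path of cost at most $1+\varepsilon$ times the optimum that exceeds no limit by more than a factor $O(\log^9 m\,\log(2k/\varepsilon))$. Earlier algorithms with a polylogarithmic factor need quasi-polynomial time on general graphs. We obtain the result by rounding a compact linear program with a random walk that keeps a drift at every scale of the graph. The method also gives randomized polynomial time polylogarithmic approximations for the min–max shortest path problem and the asymmetric group traveling salesman problem.

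## 1 Introduction

An instance of CSP consists of a directed graph $G=(V,E)$ with $n$ nodes and $m\ge2$ edges, two nodes $s$ and $t$, and limits $\lambda^{(1)},\dots,\lambda^{(k)}$. Traversing an edge $e$ costs $c_e\ge0$ and consumes $r_e^{(i)}\ge0$ units of resource $i$. An $s$–$t$ path $P$ is feasible if $r^{(i)}(P)\le\lambda^{(i)}$ for all $i$. We write $OPT$ for the least cost of a feasible path, and $OPT=\infty$ if there is none.

The exact methods of Handler and Zang [HZ80], Beasley and Christofides [BC89] and Mehlhorn and Ziegelmann [MZ00] solve a linear relaxation and then close the gap by enumeration. Mehlhorn and Ziegelmann extend their hull approach to any number of resources, and they point out that the resulting bounds have no approximation guarantee. We ask whether some relaxation of polynomial size has a good guarantee for many resources. Feasibility is NP-complete already for two resources, so we must allow the limits to be exceeded. The question is by how much.

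For fixed $k$ there are approximation schemes [War87, Has92, PY00]. For general $k$ the question contains the min–max, or robust, shortest path problem. Kasperski and Zieliński showed that this problem has no $\log^{1-\delta}k$-approximation unless NP has quasi-polynomial algorithms [KZ09], and they obtained the factor $\tilde O(\sqrt n)$ from the flow relaxation [KZ18]. Li, Xu and Zhang [LXZ24] reached $O(\log n\log k)$ in quasi-polynomial time, and a polylogarithmic factor in polynomial time for bounded treewidth. Makarychev, Ovsiankin and Tani [MOT24] gave a quasi-polynomial algorithm for $\ell_p$-objectives. The framework of Bamas, Li and Rohwedder [BLR25] gives $n^{\delta}$ times a polylogarithmic factor in time $n^{O(1/\delta)}$, for polynomially many resources. To our knowledge, no polynomial time algorithm achieved $n^{o(1)}$ in that setting. We prove the following.

**Theorem 1.** *There is a randomized algorithm that, given a CSP instance and $\varepsilon\in(0,1]$, runs in expected time polynomial in the input length and $1/\varepsilon$. It either reports correctly that no feasible path exists, or returns an $s$–$t$ path $P$ with*
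$$c(P)\le(1+\varepsilon)\,OPT,\qquad r^{(i)}(P)\le O\big(\log^9m\,\log(2k/\varepsilon)\big)\,\lambda^{(i)}\quad(i=1,\dots,k).$$

The factor is larger than that of [LXZ24]. The gain is polynomial time on all graphs.

In Section 2 we strengthen the flow relaxation by one auxiliary flow per resource, a device from vehicle routing [GG78, Gou95], and reduce Theorem 1 to a rounding theorem. Section 3 proves the rounding theorem. It decomposes a flow into paths, without looking at the resources, so that every resource allowed by the relaxation has an exponential tail. Section 4 gives two applications.

The proof uses several known ideas. The cluster hierarchy is Räcke's [Räc02], in the form of Bienkowski, Korzeniowski and Räcke [BKR03]. The use of random projections and single flows to build an expander comes from the cut-matching game [KRV09]. That memory helps a random walk to spread is known from lifted Markov chains [CLP99] and from unpredictable paths on the integers [BPP98, HM98]. Our contribution is a walk of this kind for an arbitrary acyclic flow, together with its concentration bound.

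## 2 Relaxations

If a limit is zero, we delete that resource and the edges that consume it. We scale the other limits to 1.

We may assume that $G$ is acyclic. Otherwise take $n$ copies of $V$, let every edge lead from each copy to the next, and join consecutive copies of $t$ by free edges. Use the first copy of $s$ and the last copy of $t$ as terminals. Every simple $s$–$t$ path survives. Conversely, a path of the new graph gives a walk in $G$, and removing its cycles increases neither cost nor consumption. The value of $\log m$ changes by a constant factor.

We add an edge $e_{\rm in}$ with head $s$ and no tail, and an edge $e_{\rm out}$ with tail $t$ and no head. Neither has cost or consumption. For $S\subseteq V$ let $\delta^-(S)$ and $\delta^+(S)$ be the edges entering and leaving $S$, and let $\partial S$ be their union. A *unit flow* is a vector $x\ge0$ with $x_{e_{\rm in}}=1$ that is conserved at every node.

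### 2.1 Resource Flows

**The path relaxation:** The LP of [MZ00] asks for a convex combination of paths that meets the limits on average. Take $\ell$ disjoint $s$–$t$ paths with $\ell$ edges each, and let every edge of the $i$-th path consume one unit of resource $i$. The uniform combination is feasible, but every path exceeds a limit by the factor $\ell=k=\sqrt m$.

**The stronger relaxation:** We let a variable $y^{(i)}_e$ carry the amount of resource $i$ used up to and including $e$:

$$\begin{aligned}
\min\ \ &c\cdot x\\
\text{s.t.}\ \ &x\text{ is a unit flow},\\
&y^{(i)}(\delta^+(v))-y^{(i)}(\delta^-(v))=\sum_{e\in\delta^+(v)}r^{(i)}_ex_e&&\forall v,i,\\
&r^{(i)}_ex_e\le y^{(i)}_e\le x_e&&\forall e,i.
\end{aligned}\tag{1}$$

This LP has $O(km)$ variables and constraints. Every feasible path gives a solution, so its value is at most $OPT$.

Call a vector $r\ge0$ *admissible* for a unit flow $x$ if it vanishes on $e_{\rm in}$ and $e_{\rm out}$, is at most 1 on the support of $x$, and satisfies
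$$\sum_{e:\ \mathrm{tail}(e)\in S}r_ex_e\le x(\delta^+(S))\qquad\text{for all }S\subseteq V.\tag{2}$$
Summing the equations of (1) over $S$ shows that each $r^{(i)}$ is admissible for each solution $x$. Taking $S=V$ in (2) gives $r\cdot x\le1$.

Some loss in $k$ remains. Take $\ell$ consecutive bundles of $\ell$ parallel edges. For each of the $k=\ell^\ell$ paths, introduce a resource with consumption 1 on its edges. For any one resource, the uniform flow splits into $\ell$ paths of consumption 1, so it is feasible for (1). Yet every path exceeds a limit by the factor $\ell=\Theta(\log k/\log\log k)$.

### 2.2 The Guarantee

In the sparsest cut problem we are given non-negative capacities and demands on the pairs of $n$ nodes. We seek a cut minimizing the ratio of separated capacity to separated demand. Arora, Lee and Naor [ALN08] find, in randomized polynomial time, a cut whose ratio is within $\sigma=O(\sqrt{\log n}\log\log n)$ of a semidefinite lower bound. Repeating their algorithm until it succeeds gives a $\sigma$-approximation in expected polynomial time.

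**Theorem 2.** *Let $x$ be a unit flow in an acyclic graph with $m$ edges, with all values multiples of $1/N$. In expected time polynomial in $m$ and $N$ one can construct a sampler of $s$–$t$ paths $P$, running within the same time bound, such that $\Pr[e\in P]=x_e$ for all $e$ and*
$$\mathbb E\exp\big(r(P)/B\big)\le1+\frac{4\,r\cdot x}{B}\tag{3}$$
*for every $r$ admissible for $x$. Here $B\ge4$ and $B=O(\sigma^4\log^6m)=O(\log^9m)$.*

To apply the theorem we need a small denominator $N$.

**Lemma 1.** *Given a unit flow $x$ and a positive integer $N$, one can compute in polynomial time a unit flow $x'$ with the following properties. Its values are multiples of $1/N$, $\|x-x'\|_\infty\le1/N$, and $c\cdot x'\le c\cdot x$. For every $r$ admissible for $x$ there is an $r'\le r$, admissible for $x'$, with $(r-r')\cdot x'\le2m/N$.*

*Proof.* Let $Nx'$ be a cheapest integral flow between $\lfloor Nx\rfloor$ and $\lceil Nx\rceil$. Let $r'\le r$ be a maximal vector admissible for $x'$. The slack in (2), for $r'$ and $x'$, is a non-negative submodular function of the node set. Hence the union $S$ of all tight sets is tight. By maximality, every edge with $x'_e>0$ and $r'_e<r_e$ has its tail in $S$. Therefore
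$$(r-r')\cdot x'=\sum_{\mathrm{tail}(e)\in S}r_ex'_e-x'(\delta^+(S)).$$
Replacing $x'$ by $x$ changes the right side by at most $2m/N$ and makes it non-positive. ∎

*Proof of Theorem 1.* If (1) is infeasible, so is the instance. Otherwise apply Lemma 1 to an optimal $x$ with $N=\lceil16km/\varepsilon\rceil$, and sample $P$ by applying Theorem 2 to $x'$.

Fix a resource $r$, with $r'$ as in Lemma 1. The right side of (3) is at most 2, so Markov's inequality gives
$$\Pr[r'(P)>B\ln(16k/\varepsilon)]\le\frac{\varepsilon}{8k},\qquad\Pr[(r-r')(P)>1]\le\frac{\varepsilon}{8k}.$$
Since $\mathbb E\,c(P)\le c\cdot x$, we have $c(P)\le(1+\varepsilon)\,c\cdot x$ with probability at least $\varepsilon/2$. With probability at least $\varepsilon/4$, this cost bound holds and all $k$ consumptions are at most $1+B\ln(16k/\varepsilon)$. We sample until that happens. ∎

If running time is ignored, we may take $\sigma=1$. Thus the violation inherent in (1) is only $O(\log^6m\,\log(2k/\varepsilon))$.

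## 3 Rounding the Flow

The obvious rounding leaves each node along an edge chosen in proportion to $x$. To see why this is too weak, consider $\ell$ time steps on a cycle of length $\ell$, with moves to either neighbor and one resource for each position. The uniform flow is feasible for (1), since a path that keeps its direction uses each position once. The memoryless walk, however, returns to its starting position about $\sqrt\ell$ times.

Our walk will remember a direction while it crosses a cluster of nodes. In a general graph, the role of a direction is played by a signed flow.

We first delete the edges and nodes without flow. We then subdivide each of $e_{\rm in}$ and $e_{\rm out}$ by $2n$ new nodes. The new edges consume nothing, and (2) remains valid. From now on $V$, $n$ and $m$ refer to this padded graph, and $e_{\rm in},e_{\rm out}$ are its outermost edges. Four fifths of its nodes lie on the two new chains.

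### 3.1 Clusters

The next two lemmas follow [BKR03]. We include proofs to have exactly the statements we need.

Let $x(U:U')$ be the flow on the edges between $U$ and $U'$, in both directions. Put $\beta=1/(16\sigma\ln n)$. A node set $Q$ is *cohesive* if
$$x(U:Q\setminus U)\ge\beta\,x(\partial U\cap\partial Q)\qquad\text{for all }U\subseteq Q\text{ with }|U|\le\tfrac34|Q|.$$
Single nodes are cohesive, and so is $V$. Indeed, $x(\partial V)=2$, and a set $U$ that touches $\partial V$ contains the first or the last node. If it contains just one of them, the unit flow crosses the cut. If it contains both and $|U|\le\frac34n$, the cut contains a chain edge.

**Lemma 2.** *Any non-empty $S\subseteq V$ can be partitioned in expected polynomial time into cohesive sets $Q$ with $\sum_Qx(\partial Q)\le2x(\partial S)$.*

*Proof.* Start with the single part $S$. For a part $Q$ and $U\subseteq Q$ write $\bar U=Q\setminus U$ and $b(U)=x(\partial U\cap\partial Q)$. Give each pair $u,v\in Q$ the demand $(b(u)+b(v))/|Q|$. The demand separated by $U$ is
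$$\mathrm{dem}(U)=\frac{b(U)|\bar U|+b(\bar U)|U|}{|Q|}.$$
If the sparsest cut algorithm returns a cut with $x(U:\bar U)\le\mathrm{dem}(U)/(4\ln n)$, split $Q$ along it. Otherwise every cut has $x(U:\bar U)\ge\mathrm{dem}(U)/(4\sigma\ln n)$, and $Q$ is cohesive. There are fewer than $n$ splits.

Consider $\Phi=\sum_Qx(\partial Q)\,(1+\ln|Q|/\ln n)$. Since $\ln(1/p)\ge1-p$, a split changes $\Phi$ by at most $4x(U:\bar U)-\mathrm{dem}(U)/\ln n\le0$. So at the end $\sum_Qx(\partial Q)\le\Phi\le2x(\partial S)$. ∎

Given a partition of a set $C$, let $w(v)=x(\partial\{v\}\cap\partial Q)$, where $Q$ is the part containing $v$. Thus $w(Q)=x(\partial Q)$. Put $\alpha=1/\lceil16\sigma/\beta\rceil$.

**Lemma 3.** *A cohesive set $C$ with $|C|\ge2$ can be partitioned into cohesive parts of size at most $\frac23|C|$ such that*
$$x(U:C\setminus U)\ge\alpha\min\{w(U),w(C\setminus U)\}\qquad\text{for all }U\subseteq C.\tag{4}$$
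*The expected time is polynomial in $m$ and $N$.*

*Proof.* Start with singletons. Run the sparsest cut algorithm on $C$ with demands $w(u)w(v)/w(C)$. The demand separated by a cut lies between half the minimum in (4) and that minimum. If the ratio found exceeds $\beta/8$, then (4) holds and we stop. Otherwise the side with fewer nodes is a set $U$ with
$$|U|\le|C|/2,\qquad w(U)>0,\qquad a:=x(U:C\setminus U)\le\beta w(U)/8.$$

Let $U^*$ be the union of the parts $Q$ with $|Q\cap U|>\frac34|Q|$. Then $|U^*|\le\frac23|C|$. Apply cohesion to $Q\setminus U$ in these parts and to $Q\cap U$ in the others. This gives $w(U\triangle U^*)\le a/\beta$, and hence $w(U^*)\ge\frac78w(U)$.

Cohesion of $C$ gives $x(\partial U)\le a+a/\beta$. An edge of $\partial U^*\setminus\partial U$ has an endpoint in $U\triangle U^*$ and is counted by $w$ there. So $x(\partial U^*)\le3a/\beta$.

Now repartition $U^*$ by Lemma 2. Its new weight is at most $6a/\beta\le\frac68w(U)$, so $w(C)$ decreases. We repeat with the new partition. Since $w(C)\le2m$ is a multiple of $1/N$, there are at most $2mN$ rounds. ∎

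We apply Lemma 3 recursively from $V$, letting a singleton be its own only child. This gives a tree of *clusters* with levels $0,\dots,D$, where $D=\lceil\log_{3/2}n\rceil$. The root $V$ has level $D$, and the clusters of level 0 are the singletons.

The *portals* of a cluster $C$ of positive level are the edges in $\Pi(C)=\bigcup_{C'}\partial C'$, where $C'$ ranges over its children. At level 0 put $\Pi(C)=\partial C$.

A *drift* on $C$ is a signed vector $g$ on the edges touching $C$ that is conserved at every node of $C$ and satisfies $|g_e|\le x_e/2$. A *drift family* for $C$ consists of a drift $g^{C'}$ on each child $C'$. Two members of a family may disagree on a common portal.

**Lemma 4.** *Let $C$ have positive level, and let $d\in\mathbb R^{\Pi(C)}$ satisfy $|d_e|\le x_e$ and $\sum_ed_e=0$. One maximum flow computation gives a drift family such that, for all $F:\Pi(C)\to\mathbb R$,*
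$$\sum_{C'}\Big(\sum_{e\in\delta^-(C')}g^{C'}_eF(e)-\sum_{e\in\delta^+(C')}g^{C'}_eF(e)\Big)=\frac\alpha4\sum_ed_eF(e).\tag{5}$$
*If the $d_e$ are multiples of $1/N$, the drift values are multiples of $\alpha/(4N)$.*

*Proof.* Assign each portal $e$ to an endpoint $v(e)\in C$, and place a supply $d_e$ there. The total supply in $U\subseteq C$ is at most $\min\{w(U),w(C\setminus U)\}$ in absolute value. By (4) and the max-flow min-cut theorem, the supplies can be routed by a signed flow $h$ inside $C$ with $|h_e|\le x_e/\alpha$. (For a singleton there is nothing to route.) Put $h=0$ on $\partial C$.

Restrict $h$ to the edges touching each child. In the child containing $v(e)$, add $d_e$ to the value on $e$ if $v(e)$ is the head, and subtract it if $v(e)$ is the tail. The resulting vectors are conserved and bounded by $2x/\alpha$ in absolute value. On each portal $e$, the value on the head side minus the value on the tail side is $d_e$, where a side outside $C$ counts as zero. Multiply by $\alpha/4$. The last claim follows from integrality of flows. ∎

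### 3.2 The Walk

Put $\eta=1/(2D)$ and $\theta_j=(1-\eta)^j$. Then $\theta_j\ge\frac12$ for all $j\le D$. Each cluster of positive level will have $T$ drift families $g_1,\dots,g_T$, chosen in Section 3.3.

Let $C$ have level $j\ge1$, and let $g$ be a drift on $C$. For each child $C'$, the pair $(C,g)$ has the following weighted *options*:

- the inherited option $(C',g|_{C'})$, of weight $1-\eta$;
- the $2T$ fresh options $(C',\pm g_\tau^{C'})$, each of weight $\eta/(2T)$.

For a fixed child the weights $\omega$ sum to 1, and on the edges touching that child
$$\sum_{\text{options }(C',g')}\omega\,(x+\theta_{j-1}g')=x+\theta_jg.\tag{6}$$

**The procedure $\mathrm{Cross}(C,g,e)$:** Here $C$ has level $j$, $g$ is a drift on $C$, and $e\in\delta^-(C)$. Let $z=x+\theta_jg$.

1. If $j=0$ and $C=\{v\}$, return $e'\in\delta^+(v)$ with probability $z_{e'}/z(\delta^+(v))$.
2. Otherwise, while $e$ has its head in $C$, do the following. Let $C'$ be the child containing that head. Choose an option $(C',g')$ with probability $\omega\,(x_e+\theta_{j-1}g'_e)/z_e$, and replace $e$ by $\mathrm{Cross}(C',g',e)$. When the loop ends, return $e$.

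The path $P$ consists of the edges traversed by $\mathrm{Cross}(V,0,e_{\rm in})$.

Two features of this definition matter below. A drift loses at most half its strength over all levels together, which keeps the losses from multiplying. Also, only one option per child depends on $g$, which keeps the construction polynomial.

**Lemma 5.** *Start $\mathrm{Cross}(C,g,\cdot)$ with mass $z_e$ on each $e\in\delta^-(C)$. Then it reaches each portal $e\in\Pi(C)$ with mass $z_e$. If $j\ge1$, it calls an option $(C',g')$ of weight $\omega$ at $e\in\delta^-(C')$ with mass $\omega\,(x_e+\theta_{j-1}g'_e)$.*

*Proof.* At level 0 this is conservation of $z$. For $j\ge1$ we use induction on $j$ and, within $C$, on the topological order of the portals. At each portal the second claim follows from the first. The first holds by assumption on $\delta^-(C)$.

Any other portal $e'$ leaves a child $C'$. Only calls that start at earlier edges can return $e'$, and these have the stated masses. By the lemma for level $j-1$, the option $(C',g')$ returns $e'$ with mass $\omega\,(x_{e'}+\theta_{j-1}g'_{e'})$. By (6) these masses sum to $z_{e'}$. ∎

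### 3.3 Choosing the Drifts

We choose the families from the bottom level upwards. Let $C$ have level $j\ge1$, and assume that Cross is already defined below $C$. For a drift $g'$ on a child $C'$ put
$$W_{C',g'}(e,e')=(x_e+\theta_{j-1}g'_e)\,\Pr[\mathrm{Cross}(C',g',e)=e'].$$
By Lemma 5, the row and column sums of this matrix are the values of $x+\theta_{j-1}g'$ on $\delta^-(C')$ and $\delta^+(C')$.

For a drift family $g$ and a scalar or vector valued function $\varphi$ on $\Pi(C)$, define
$$\mu_g=\frac12\sum_{C'}\big(W_{C',g^{C'}}+W_{C',-g^{C'}}\big),\qquad\mathcal E_g(\varphi)=\sum_{e,e'}\mu_g(e,e')\,|\varphi(e)-\varphi(e')|^2.$$
Both marginals of $\mu_g$ are at most $x$. Let $\mathrm{Var}(\varphi)=\sum_{e\in\Pi(C)}x_e|\varphi(e)-\bar\varphi|^2$, where $\bar\varphi$ is the $x$-weighted mean. Put
$$\rho=\lceil2\ln(24m^2)\rceil,\qquad\gamma=\frac{\alpha^2}{1024\rho},\qquad T=\lceil24m/\gamma^2\rceil.$$

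**Lemma 6.** *In expected polynomial time one can find drift families $g_1,\dots,g_T$ for $C$ such that*
$$\frac1T\sum_{\tau=1}^T\mathcal E_{g_\tau}(\varphi)\ge\gamma\,\mathrm{Var}(\varphi)\qquad\text{for all }\varphi:\Pi(C)\to\mathbb R.\tag{7}$$

*Proof.* *One scalar function.* Given $\psi$, shift it so that 0 is an $x$-weighted median. Put $d_e=x_e\,\mathrm{sgn}\,\psi(e)$ where $\psi(e)\ne0$. On the other portals choose multiples $d_e$ of $1/N$ with $|d_e|\le x_e$ so that $\sum d_e=0$. The median property makes this possible. Let $g$ be the family from Lemma 4.

Let $F=\psi|\psi|$ and $Z=\sum x_e\psi(e)^2=\sum d_eF(e)$. The row and column sums of the matrices $W$, together with (5), give
$$\sum_{C'}\sum_{e,e'}\big(W_{C',g^{C'}}-W_{C',-g^{C'}}\big)(e,e')\,\big(F(e)-F(e')\big)=2\theta_{j-1}\frac\alpha4Z\ge\frac{\alpha Z}4.$$
Hence $\sum\mu_g(e,e')|F(e)-F(e')|\ge\alpha Z/8$. We also have
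$$|F(e)-F(e')|\le|\psi(e)-\psi(e')|\,\big(|\psi(e)|+|\psi(e')|\big).$$
By Cauchy–Schwarz, $(\alpha Z/8)^2\le\mathcal E_g(\psi)\cdot4Z$. Since $Z\ge\mathrm{Var}(\psi)$, we obtain $\mathcal E_g(\psi)\ge\alpha^2\,\mathrm{Var}(\psi)/256$.

*One vector valued function.* Given $\varphi$, let $\psi$ be its inner product with a uniformly random sign vector. Then $\mathrm{Var}(\psi)$ is a positive semidefinite quadratic form in the signs. It has mean $\mathrm{Var}(\varphi)$ and second moment at most $3\,\mathrm{Var}(\varphi)^2$. By the Paley–Zygmund inequality, $\mathrm{Var}(\psi)\ge\mathrm{Var}(\varphi)/2$ with probability at least $1/12$.

By Hoeffding's inequality, $|\psi(e)-\psi(e')|^2\le\rho\,|\varphi(e)-\varphi(e')|^2$ for all pairs, except with probability $1/24$. We repeat until both events occur. The family found for $\psi$ then satisfies
$$\mathcal E_g(\varphi)\ge\mathcal E_g(\psi)/\rho\ge2\gamma\,\mathrm{Var}(\varphi).\tag{8}$$

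*All functions.* We use Blackwell's approachability argument [Bla56]. Consider the space of mean zero functions on $\Pi(C)$ with the $x$-weighted inner product. Let $L_g$ be the self-adjoint operator with quadratic form $\mathcal E_g$. Then $0\preceq L_g\preceq4I$, and so $\|2\gamma I-L_g\|_F\le4\sqrt m$. For any $Y=\sum_i\varphi_i\otimes\varphi_i$, inequality (8) gives a family $g$ with $\langle2\gamma I-L_g,Y\rangle\le0$.

Let $A_\tau=\sum_{i\le\tau}(2\gamma I-L_{g_i})$, and let $A_\tau^+$ be its positive part. Compute such a $Y$, with rational $\varphi_i$, satisfying $\|Y-A_\tau^+\|_F\le1$. Choose $g_{\tau+1}$ for this $Y$. Since $\|A^+\|_F$ is the distance from $A$ to the negative semidefinite cone,
$$\|A_{\tau+1}^+\|_F^2\le\|A_\tau^++2\gamma I-L_{g_{\tau+1}}\|_F^2\le\|A_\tau^+\|_F^2+8\sqrt m+16m.$$
So the largest eigenvalue of $A_T$ is at most $\sqrt{24mT}\le\gamma T$. This is (7).

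*Running time.* We store the matrices $W$ of all fresh options. The matrix of any pair $(C',g')$ is obtained from those of its options by one pass over the portals in topological order. Only the inherited options need a recursive evaluation, so each descendant of $C'$ is visited once.

All drift values are multiples of $\alpha/(4N)$. The polynomially many branching probabilities therefore have a common denominator of polynomial length. A run of Cross makes $O(nD)$ random choices, so the entries of $W$ have polynomial length too. ∎

### 3.4 Resource Consumption of the Walk

We now regard the run of $\mathrm{Cross}(V,0,e_{\rm in})$ as a Markov chain.

A *frame* $\kappa$ is a possible recursion stack, that is, a sequence of options descending from $(V,0)$. It determines a cluster $C_\kappa$ of some level $j$, a drift $g_\kappa$, and a flow $z_\kappa=x+\theta_jg_\kappa\le\frac32x$. Let $p_\kappa$ be the product of the weights of its options.

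A *state* is a pair $(\kappa,e)$ with $e\in\Pi(C_\kappa)$. It means that the active call has frame $\kappa$ and holds the edge $e$. The law of the remaining run depends only on the state. Since $G$ is acyclic, no state is visited twice. Applying Lemma 5 from the root downwards shows that $(\kappa,e)$ is visited with probability $p_\kappa z_\kappa(e)$.

Call $(\kappa,e)$ a *ground state* if $\kappa$ has level 0 and $e$ leaves $C_\kappa$. Each edge of $P$ other than $e_{\rm in}$ corresponds to exactly one visited ground state. If $e$ has its tail $v$ in $C_\kappa$, repeated use of (6) gives
$$\sum_{\kappa_0}p_{\kappa_0}z_{\kappa_0}(e)=p_\kappa z_\kappa(e),\tag{9}$$
where $\kappa_0$ ranges over the level 0 frames at $v$ that extend $\kappa$. For the root frame this says $\Pr[e\in P]=x_e$, the first claim of Theorem 2.

Fix an admissible $r$. For a ground state $\xi=(\kappa,e)$ put $r(\xi)=r_e$ and $\nu(\xi)=r_ep_\kappa z_\kappa(e)$. Norms and inner products below are those of $L^2(\nu)$. By (9) and (2), the total mass of $\nu$ is $r\cdot x$, and
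$$\nu(\text{ground states whose frame extends }\kappa)\le\tfrac32\,p_\kappa\,x(\delta^+(C_\kappa)).\tag{10}$$

For a function $u$ on the ground states, let $X$ be the sum of $r(\xi)u(\xi)$ over the visited ground states. For any state $\xi$, let $(Ku)(\xi)$ be the expected part of this sum collected strictly after $\xi$, given that $\xi$ is visited. Restricted to the ground states, $K$ is an operator on $L^2(\nu)$ with a non-negative kernel. Expanding the square and using $r\le1$ gives
$$\mathbb EX^2\le\|u\|^2+2\langle u,Ku\rangle\le(1+2\|K\|)\,\|u\|^2.\tag{11}$$

We will prove a converse bound, of $\|Ku\|^2$ by $\mathbb EX^2$. Together the two bounds control $\|K\|$. Let $u\ge0$ and $f=Ku$, and write $f_\kappa$ for the function $f(\kappa,\cdot)$ on $\Pi(C_\kappa)$.

**Lemma 7.** *For each level $j\ge1$,*
$$\sum_{\kappa\text{ of level }j}p_\kappa\,\mathrm{Var}(f_\kappa)\le\frac4{\eta\gamma}\,\mathbb EX^2.$$

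*Proof.* Let $\xi_0,\xi_1,\dots$ be the run, and let $X_i$ be the part of $X$ collected up to and including $\xi_i$. Then
$$M_i=X_i+f(\xi_i)=\mathbb E[X\mid\xi_0,\dots,\xi_i]$$
is a martingale.

The iterations of the while loops of level $j$ occupy non-overlapping intervals whose endpoints are stopping times. Write $\Delta$ for the change over one such interval. Orthogonality of martingale increments gives $\mathbb E\sum(\Delta M)^2\le\mathbb EX^2$. Since $u\ge0$, we also have $\sum(\Delta X)^2\le X^2$. As $\Delta f=\Delta M-\Delta X$, it follows that
$$\mathbb E\sum(\Delta f)^2\le4\,\mathbb EX^2.$$

Now consider a frame $\kappa$ of level $j$ and one of its options $(C',g')$, of weight $\omega$. By Lemma 5, an iteration leads from $(\kappa,e)$ to $(\kappa,e')$ through this option with probability $p_\kappa\,\omega\,W_{C',g'}(e,e')$. The fresh options of $\kappa$ therefore contribute
$$p_\kappa\,\frac\eta T\sum_\tau\mathcal E_{g_\tau}(f_\kappa)$$
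to $\mathbb E\sum(\Delta f)^2$. By (7) this is at least $p_\kappa\eta\gamma\,\mathrm{Var}(f_\kappa)$. Sum over $\kappa$. ∎

**Lemma 8.** *We have $\|f\|^2\le\Lambda\,\mathbb EX^2$, where $\Lambda=48D^3/\gamma$.*

*Proof.* Let $\bar f(\kappa)$ be the $x$-weighted mean of $f_\kappa$ over $\Pi(C_\kappa)$, and let $f^+(\kappa)$ be its $x$-weighted mean over $\delta^+(C_\kappa)$. For the root, $f^+=0$, because the run ends at $e_{\rm out}$.

Returning from a call is a deterministic step that collects nothing. So if $\kappa'$ extends $\kappa$ by one option, then
$$f_{\kappa'}(e)=f_\kappa(e)\qquad\text{for }e\in\delta^+(C_{\kappa'}).\tag{12}$$

For a ground state $\xi=(\kappa_0,e)$, let $\kappa_1,\dots,\kappa_D$ be the frames above $\kappa_0$. Define
$$\begin{aligned}
a_1(\xi)&=f(\xi)-\bar f(\kappa_1),\\
a_j(\xi)&=f^+(\kappa_{j-1})-\bar f(\kappa_j)&&(2\le j\le D),\\
b_j(\xi)&=\bar f(\kappa_j)-f^+(\kappa_j)&&(1\le j\le D).
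\end{aligned}$$
These $2D$ functions sum to $f$. We claim that
$$\|a_j\|^2,\ \|b_j\|^2\le\tfrac32\sum_{\kappa\text{ of level }j}p_\kappa\,\mathrm{Var}(f_\kappa).\tag{13}$$
Fix a frame $\kappa$ of level $j$, and consider the ground states below it.

- By (10) and Jensen's inequality, they contribute at most $\frac32p_\kappa\sum_{e\in\delta^+(C_\kappa)}x_e(f_\kappa(e)-\bar f(\kappa))^2$ to $\|b_j\|^2$.
- Let $j\ge2$. By (10), (12) and Jensen's inequality, those below an option $(C',g')$ of weight $\omega$ contribute at most $\frac32p_\kappa\omega\sum_{e\in\delta^+(C')}x_e(f_\kappa(e)-\bar f(\kappa))^2$ to $\|a_j\|^2$.
- For $j=1$ the last bound follows directly from (12) and $r\le1$.

The weights for each child sum to 1, and the sets $\delta^+(C')$ are disjoint subsets of $\Pi(C_\kappa)$. This proves (13). The triangle inequality and Lemma 7 now give
$$\|f\|^2\le(2D)^2\,\frac6{\eta\gamma}\,\mathbb EX^2=\Lambda\,\mathbb EX^2.\qquad∎$$

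*Proof of Theorem 2.* Lemmas 3 and 6 construct the sampler, and (9) gives its marginals. It remains to prove (3).

Since $K$ has a non-negative kernel, its norm is attained at some $u\ge0$. Lemma 8 and (11) give $\|K\|^2\le\Lambda(1+2\|K\|)$, and hence $\|K\|\le3\Lambda$.

Put $\zeta=1/(6\Lambda)$. We expand the product below and use the Markov property:
$$\mathbb E\prod_{e\in P}(1+\zeta r_e)=1+\sum_{i\ge1}\zeta^i\langle\mathbf 1,K^{i-1}\mathbf 1\rangle\le1+2\zeta\|\mathbf 1\|^2=1+2\zeta\,r\cdot x.$$
Since $1+a\ge e^{a/2}$ for $a\in[0,1]$, inequality (3) follows with $B=12\Lambda$. Finally, $1/\alpha=O(\sigma^2\log m)$, so
$$B=O(D^3\rho/\alpha^2)=O(\sigma^4\log^6m).\qquad∎$$

## 4 Two Applications

**Min–max paths:** Given $k$ non-negative length functions $r^{(i)}$ on a directed graph, we want an $s$–$t$ path that minimizes $\max_ir^{(i)}(P)$.

**Corollary 1.** *This problem has an $O(\log^9m\,\log2k)$-approximation in expected polynomial time.*

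*Proof.* Let $Z$ be the $s$–$t$ distance under $\sum_ir^{(i)}$. The optimum lies in $[Z/k,Z]$. Apply Theorem 1 with zero costs, $\varepsilon=1$, and the common limit $Z/2^j$, for $j=0,\dots,\lceil\log_2k\rceil$. One of these limits lies between the optimum and twice the optimum. Return the best path found. ∎

**Group tours:** In the asymmetric group traveling salesman problem we are given a directed graph with non-negative costs, a node $s$, and groups $V_1,\dots,V_k\subseteq V$. We want a cheapest closed walk through $s$ that meets every group, and we assume that such a walk exists. The recursive greedy method of Chekuri and Pál [CP05] gives a polylogarithmic factor in quasi-polynomial time.

**Corollary 2.** *This problem has an $O(\log^9m\,\log2k)$-approximation in expected polynomial time.*

*Proof.* Some optimal walk consists of at most $n$ simple paths. Layer the graph as in Section 2, with $n^2+1$ copies and $t=s$. Below, $m$ counts the edges of the layered graph.

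In (1), replace each product $r_e^{(i)}x_e$ by a variable $q_e^{(i)}\ge0$. Require that $\sum_eq_e^{(i)}=1$, and that $q^{(i)}$ be supported on edges other than $e_{\rm out}$ whose tail is a copy of a node in $V_i$. An optimal walk gives a solution, by marking the edge that follows its first visit to each group. In an optimal LP solution, each vector $r^{(i)}=q^{(i)}/x$, taken to be zero off the support of $x$, is admissible and has $r^{(i)}\cdot x=1$.

Apply Lemma 1 with $N=6m$ and sample $P$ from $x'$. For each group we get an admissible $r'$ with $\mathbb E\,r'(P)\ge1-3m/N=\frac12$. From (3) and $e^a\ge1+a+a^2/2$ for $a\ge0$ we obtain
$$\mathbb E[r'(P)^2]\le6B\,\mathbb E\,r'(P).$$
By Cauchy–Schwarz, $P$ meets the group with probability at least $1/(12B)$.

Concatenate $R=\lceil12B\ln4k\rceil$ independent samples. With probability at least $\frac34$ the resulting closed walk meets all groups. With probability at least $\frac12$ it costs at most $2R$ times the LP value. Repeat until both hold. ∎

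## 5 Conclusion

On acyclic graphs, one auxiliary flow per resource reduces the violation needed to round the CSP relaxation from polynomial to polylogarithmic. After layering, this gives a randomized polynomial time algorithm for all directed graphs and any number of resources, at a factor $1+\varepsilon$ in cost.

We have not optimized the exponents, and we have not implemented the algorithm. We do not know whether the factor $O(\log n\log k)$ of [LXZ24] can be reached in polynomial time, or whether (1) already has a gap of that order.
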